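# DISCOUNT FACTORS THAT ADMIT AN OPTIMUM IN DETERMINISTIC DISCRETE TIME INFINITE HORIZON OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We fix a deterministic, non-stationary infinite horizon problem and ask for which discount factors it has an optimal solution. State and action spaces are compact, and period costs are continuous and non-negative, with no restriction on their growth. For each of five criteria (strong, average, overtaking, weakly overtaking and efficient) we determine exactly which subsets of $(0,1]$ can be the answer. For strong and average optimality, they are the initial intervals. For overtaking optimality, they are the countable unions of sets closed under increasing limits. A weak reachability condition reduces these to the initial intervals, and for finite action sets it is exactly the condition that does so for all costs. For weakly overtaking optimality, they are the analytic sets, even with finite action sets and complete reachability. For efficiency, they are also the analytic sets, provided infinite action sets are allowed. We show in addition that every problem has at most one discount factor at which overtaking optima exist and differ from the weakly overtaking optima.

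## 1. Introduction

When costs grow over time, every strategy may have infinite total cost even after discounting, and a substitute for minimum total cost is needed. Schochetman and Smith (2005a), cited below as [SS], compare strong, overtaking, weakly overtaking, efficient and average optimality in a general deterministic model. Each of their five optimal sets depends on a discount factor $\alpha$, and the comparison is made for one $\alpha$ at a time. A planner, however, seldom knows $\alpha$ exactly. In this paper, we hold the data fixed and ask: *for which discount factors does an optimum exist?* In particular, can heavier discounting destroy an optimum?

If period costs are bounded, every $\alpha<1$ admits a strong optimum. The question therefore concerns costs with exponential or faster growth, which the model of [SS] allows. Total costs may then diverge over a whole interval of discount factors. The existence theory in section 4 of [SS] says little about this interval, since the growth hypotheses of their Theorem 4.1 are compatible with divergence at only one value of $\alpha$ (Remark 2.3).

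We answer the question for all five criteria. In particular, we show that:

- in every problem, there is at most one discount factor at which overtaking optima exist and differ from the weakly overtaking optima (Corollary 3.3);
- overtaking optima can exist exactly at the rational discount factors, but never exactly at the irrational ones (Theorem 3.5, Remark 3.6);
- under a *return reachability* condition, weaker than the bounded time reachability of [SS], an overtaking optimum at one discount factor implies one at every smaller discount factor (Theorem 4.3);
- for finite action sets, return reachability is necessary for this implication to hold for all costs (Theorem 4.5); and
- weakly overtaking optima can exist on an arbitrary analytic set of discount factors, even with finite action sets and complete reachability (Theorem 5.3).

Thus, under reachability, overtaking optimality obeys a threshold law, while weakly overtaking optimality need not even have a Borel set of admissible discount factors.

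The criteria go back to von Weizsäcker (1965), Gale (1967), Brock (1970) and Halkin (1974). The closest precedent for a threshold is the critical discount rate of Brock and Gale (1969), obtained in a concave growth model with technical progress. See also Mitra (1979) for existence under variable discount rates. We assume neither convexity nor stationarity. For non-stationary problems at a fixed discount factor, existence results appear in Schochetman and Smith (1998, 2005b) and Wachs et al (2011). We know of no earlier determination of the sets considered here.

Several of our tools are classical. Measuring cost against a benchmark stream is due to Ramsey (1928), and its relation to other optimality notions is studied by Hammond and Kennan (1979). Passing from a program with bounded losses to an optimal one is the method of Gale (1967) and Brock (1970). The summation by parts in Lemma 3.1 is the standard one for Dirichlet series (Widder (1946)), and Lemma 4.2 is a gliding hump argument.

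In section 2, we state the model and treat strong and average optimality. In section 3, we treat overtaking optimality without reachability assumptions. In section 4, we introduce return reachability. In section 5, we treat weakly overtaking optimality and efficiency, and summarize.

## 2. Problem Formulation

We use the model of [SS]. For each period $j\ge1$, the decision set $Y_j$ and the state set $S_j$ are non-empty compact metric spaces, and $S_0=\{s_0\}$. The feasible state-decision pairs form a closed set $F_j\subseteq S_{j-1}\times Y_j$, which offers at least one decision at each state. The transition function $f_j:F_j\to S_j$ is continuous and onto. The cost function $c_j:F_j\to[0,\infty)$ is continuous, with maximum $\|c_j\|$. We call the problem *finite* if every $Y_j$, and hence every $S_j$, is finite.

The set $X$ of feasible strategies is compact and metrizable in the product topology. The state $s_N(x)$ at the end of period $N$ is continuous in $x$. For $0<\alpha\le1$, let

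$$C_N(x|\alpha)=\sum_{j=1}^N\alpha^{j-1}c_j(s_{j-1}(x),x_j),\qquad C_N^*(\alpha)=\min_{x\in X}C_N(x|\alpha).$$

A state $s\in S_K$ *reaches* $s'\in S_L$, where $L\ge K$, if feasible decisions lead from $s$ to $s'$. *Complete reachability* means that each state in $S_{j-1}$ reaches each state in $S_j$, for all $j$.

Relative to $\alpha$, a strategy $x\in X$ is:

- *strongly optimal* if $\lim_N C_N(x|\alpha)$ is finite and minimal over $X$;
- *average optimal* if $\limsup_N C_N(x|\alpha)/N$ is finite and minimal over $X$;
- *overtaking optimal* if $\liminf_N[C_N(y|\alpha)-C_N(x|\alpha)]\ge0$ for all $y\in X$;
- *weakly overtaking optimal* if the same holds with $\limsup$ in place of $\liminf$;
- *efficient* if $C_N(x|\alpha)\le C_N(y|\alpha)$ whenever $y\in X$ and $s_N(y)=s_N(x)$.

Denote the optimal sets by $X^s(\alpha)$, $X^a(\alpha)$, $X^o(\alpha)$, $X^w(\alpha)$ and $X^e(\alpha)$. We use three facts from section 3 of [SS]. First, $X^s(\alpha)\subseteq X^o(\alpha)\subseteq X^w(\alpha)\subseteq X^e(\alpha)$. Second, $X^s(\alpha)\ne\emptyset$ if and only if some strategy has finite total cost. Third, $X^e(\alpha)\neq\emptyset$ in every finite problem.

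Our objects of study are the *existence sets*

$$\Lambda^i=\{\alpha\in(0,1]:X^i(\alpha)\ne\emptyset\},\qquad i=s,a,o,w,e.$$

Put $\alpha^s=\sup\Lambda^s$ and $\alpha^o=\sup\Lambda^o$, with $\sup\emptyset=0$. An *initial interval* is a set of the form $\emptyset$, $(0,\tau)$ or $(0,\tau]$, with $0<\tau\le1$.

Adding a constant to $c_j$ does not change any difference $C_N(y|\alpha)-C_N(x|\alpha)$. Hence, in constructions concerning $\Lambda^o$, $\Lambda^w$ and $\Lambda^e$, we allow costs of either sign. Adding $\max|c_j|$ in period $j$ restores non-negativity.

**2.1 Lemma.** *Fix $\alpha$ and $\hat x\in X$. Suppose that the relative total*

$$T(y|\alpha)=\lim_N\,[C_N(y|\alpha)-C_N(\hat x|\alpha)]$$

*exists in $(-\infty,\infty]$ for every $y\in X$. Then $X^o(\alpha)$ and $X^w(\alpha)$ both equal the (possibly empty) set of minimizers of $T(\cdot|\alpha)$.*

*Proof.* If $x$ is a minimizer, then $T(x|\alpha)\le T(\hat x|\alpha)=0$ is finite. So $C_N(y|\alpha)-C_N(x|\alpha)\to T(y|\alpha)-T(x|\alpha)\ge0$ for all $y$. If instead $T(y|\alpha)<T(x|\alpha)$ for some $y$, the same difference has a limit in $[-\infty,0)$, and $x\notin X^w(\alpha)$. □

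**2.2 Theorem.** *The sets $\Lambda^s$ and $\Lambda^a$ are initial intervals with the same supremum. Every initial interval equals both $\Lambda^s$ and $\Lambda^a$ for some finite problem.*

*Proof.* Total cost is non-decreasing in $\alpha$, so $\Lambda^s$ is an initial interval. A strategy with finite total cost has average cost zero, so $\Lambda^s\subseteq\Lambda^a$. If $x\in X^a(\beta)$, the discounted cost of $x$ in period $j$ is $O(j)$. Its total cost is then finite for all $\alpha<\beta$, so $(0,\beta)\subseteq\Lambda^s$. This proves the first claim. For the second, take a problem with a single strategy and $c_j=\tau^{-j}/j^2$, $c_j=j\tau^{-j}$ or $c_j=j!$. These give $(0,\tau]$, $(0,\tau)$ and $\emptyset$, respectively. □

**2.3 Remark.** The weaker of the growth hypotheses in Theorem 4.1 of [SS] is $\alpha^{j-1}\|c_j\|/j\to0$. It implies that $(0,\alpha)\subseteq\Lambda^s$. If all total costs also diverge at $\alpha$, then $\alpha=\alpha^s$.

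## 3. Overtaking Optimality

No reachability is assumed in this section. Given $\beta\in(0,1]$ and $\hat x\in X$, write

$$D_n(y)=C_n(y|\beta)-C_n(\hat x|\beta),\qquad X(B)=\{y\in X:D_n(y)\ge-B,\ \forall n\},\quad B\ge0.$$

Each $X(B)$ is compact and contains $\hat x$.

**3.1 Lemma.** *For $y\in X(B)$ and $0<\alpha<\beta$, the relative total $T(y|\alpha)$ exists in $[-B,\infty]$. It is jointly lower semi-continuous on $X(B)\times(0,\beta)$, and it is left-continuous in $\alpha$ for each $y$.*

*Proof.* Put $\theta=\alpha/\beta$ and $D_0=0$. We have $C_N(y|\alpha)-C_N(\hat x|\alpha)=\sum_{j=1}^N\theta^{j-1}(D_j(y)-D_{j-1}(y))$. Summation by parts gives

$$C_N(y|\alpha)-C_N(\hat x|\alpha)+B=\theta^{N-1}(D_N(y)+B)+(1-\theta)\sum_{n=1}^{N-1}\theta^{n-1}(D_n(y)+B).\tag{1}$$

All terms on the right are non-negative. If the series converges, the first term tends to zero. If it diverges, the right side tends to infinity. In both cases,

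$$T(y|\alpha)+B=(1-\theta)\sum_{n=1}^{\infty}\theta^{n-1}(D_n(y)+B).\tag{2}$$

This is a supremum of jointly continuous partial sums, so it is lower semi-continuous. Left-continuity follows by monotone convergence of the series as $\theta$ increases. □

**3.2 Theorem.** *Suppose $\hat x\in X^o(\beta)$ and $0<\alpha<\beta$. Then every strategy has a relative total in $(-\infty,\infty]$ at $\alpha$, and $X^o(\alpha)=X^w(\alpha)$ is the set of its minimizers.*

*Proof.* For each $y$, we have $\liminf_n D_n(y)\ge0$, so $y\in X(B)$ for some $B$. Apply Lemmas 3.1 and 2.1. □

**3.3 Corollary.** *For every $\alpha<\alpha^o$, $X^o(\alpha)=X^w(\alpha)$. Hence, $\emptyset\ne X^o(\alpha)\ne X^w(\alpha)$ is possible only at $\alpha=\alpha^o$.*

Thus, except possibly at $\alpha^o$, an overtaking optimum is simply a minimizer of total cost in excess of a benchmark. The separation of the two criteria in Example 3.15 of [SS] can occur for at most one discount factor in any problem.

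Call $Z\subseteq(0,1]$ *left-closed* if it contains the limit of every increasing sequence of its points. Finite unions and arbitrary intersections of left-closed sets are left-closed.

**3.4 Lemma.** *The set $\Lambda^o$ is a countable union of left-closed sets.*

*Proof.* Fix $\beta\in\Lambda^o$ and $\hat x\in X^o(\beta)$, so that $X=\bigcup_{B=1}^\infty X(B)$. For $\alpha<\beta$, let

$$m_B(\alpha)=\min_{y\in X(B)}T(y|\alpha)\in[-B,0].$$

The minimum is attained by Lemma 3.1. Let $\alpha_k\uparrow\alpha<\beta$. Evaluating at a minimizer for $\alpha$ and using left-continuity gives $\limsup_k m_B(\alpha_k)\le m_B(\alpha)$. Joint lower semi-continuity and compactness give $\liminf_k m_B(\alpha_k)\ge m_B(\alpha)$. Thus, $m_B$ is left-continuous.

By Theorem 3.2, $\alpha<\beta$ belongs to $\Lambda^o$ if and only if there is a positive integer $B$ with $m_B(\alpha)\le m_{B'}(\alpha)$ for all positive integers $B'$. Hence, $\Lambda^o\cap(0,\beta)$ is the union, over $B$ and rational $q<\beta$, of the left-closed sets

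$$\{\alpha\in(0,q]:m_B(\alpha)\le m_{B'}(\alpha),\ \forall B'\}.$$

Countably many intervals $(0,\beta)$, with $\beta\in\Lambda^o$, cover $\Lambda^o\setminus\{\alpha^o\}$. Finally, a single point is left-closed. □

There is no other restriction.

**3.5 Theorem.** *A set $E\subseteq(0,1]$ equals $\Lambda^o$ for some problem if and only if it is a countable union of left-closed sets. The problem can be chosen with two decisions per period.*

*Proof.* Necessity is Lemma 3.4. Conversely, write $E=\bigcup_m Z_m$, with $Z_1\subseteq Z_2\subseteq\cdots$ left-closed. If $Z_1=(0,1]$, take zero costs. Assume otherwise.

Each point outside $Z_m$ is the right endpoint of a non-degenerate interval missing $Z_m$. Hence, $(0,1]\setminus Z_m$ has countably many components, each of the form $(a,b)$ or $(a,b]$ with $a<b$. For each $m$ and each such component, choose a strictly increasing sequence $(t_i)_{i\in\mathbb Z}$ in $(a,b)$, with limits $a$ and $b$. For every $i$, form an *item* with

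$$\text{rank } m,\qquad\text{cutoff } b,\qquad\text{core }[t_i,t_{i+1}],\qquad\text{window }(l,r)=(t_{i-1},t_{i+2}).$$

If the component contains $b$, add one more item, with rank $m$, cutoff $b$, core $\{b\}$ and window $(t_0,2)$.

Each core is compact and lies in its window. The cores of rank $m$ cover $(0,1]\setminus Z_m$. Say that an item is *active* at $\alpha$ if $l<\alpha<r$ and $\alpha\le b$. An item is active only on its own component. So at most four items of any given rank are active at any $\alpha$, and no item of rank $m$ is active on $Z_m$. Enumerate all the items as $n=1,2,\ldots$.

We use the network of Examples 3.13 and 3.14 of [SS]. Let $S_j=\{0,1,\ldots,j\}$. In period $j$, state $0$ may remain at $0$ or move to state $j$, and every other state remains where it is. Let $\hat x$ stay at $0$ forever, at zero cost, and let $x^n$ leave $0$ in period $n$. Using the data of item $n$, charge $x^n$ the amounts

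$$M_n lr,\qquad -M_n(l+r),\qquad M_n$$

in periods $n$, $n+1$, $n+2$, and charge it $b^{-(j-1)}/j^2$ in every period $j>n+2$. Then

$$T(x^n|\alpha)=M_n\alpha^{n-1}(\alpha-l)(\alpha-r)+\sum_{j>n+2}\frac{(\alpha/b)^{j-1}}{j^2}.$$

The series lies in $(0,1)$ for $\alpha\le b$, and it is infinite for $\alpha>b$. Choose $M_n>0$ so large that $T(x^n|\alpha)\le-m$ on the core of item $n$, where $m$ is its rank. Note that $T(x^n|\alpha)<0$ is possible only if item $n$ is active at $\alpha$.

If $\alpha\notin E$, then $\alpha$ lies in a core of every rank. So $T(\cdot|\alpha)$ is unbounded below and has no minimizer. If $\alpha\in Z_m$, only items of rank less than $m$ can be active. So only finitely many strategies have a negative relative total, and since $T(\hat x|\alpha)=0$, a minimizer exists. By Lemma 2.1, $\Lambda^o=E$. □

**3.6 Remark.** Every $F_\sigma$ subset of $(0,1]$ occurs as $\Lambda^o$, including the set of rationals. The set of irrationals does not. A left-closed set which is dense in an open interval contains that interval, so a left-closed set of irrationals is nowhere dense. By Baire's theorem, countably many such sets cannot cover the irrationals. The description of the components in the last proof also shows that $\Lambda^o$ is always a Borel set.

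## 4. Reachability Conditions

We now identify the property of the dynamics which prevents heavier discounting from destroying overtaking optima. The *bounded time reachability* property (BTR) of [SS] amounts to the existence of $R$ such that every state in $S_K$ reaches every state in $S_{K+R}$, for all $K$. We need much less.

**Return Reachability (RR):** Every $x\in X$ has a neighborhood $U$ in $X$ with the following property. For each $y\in U$ and each $K$, there exist $L\ge K$ and a neighborhood $V$ of $x$ such that $s_K(y)$ reaches $s_L(z)$ for all $z\in V$.

Property (BTR) implies (RR), with $U=V=X$. In a finite problem, (RR) has a simpler form: for each $x$ there is an $N$ such that every strategy agreeing with $x$ through period $N$ can return to $x$ from each of its states. The time and cost of the return are unrestricted.

Say that $x$ has *bounded regret* at $\beta$ if $\sup_n[C_n(x|\beta)-C_n^*(\beta)]<\infty$. Define the finite horizon quantities

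$$r_N(\beta)=\min_{x\in X}\ \max_{n\le N}\ [C_n(x|\beta)-C_n^*(\beta)].$$

Since nested non-empty compact sets have a common point, a strategy with bounded regret exists if and only if $\sup_N r_N(\beta)<\infty$.

**4.1 Theorem.** *Suppose $\sup_N r_N(\beta)<\infty$ and $0<\alpha<\beta$. Then $X^o(\alpha)=X^w(\alpha)$ is non-empty and compact. If $x^N$ minimizes $C_N(\cdot|\alpha)$ for each $N$, then every limit point of $(x^N)$ belongs to $X^o(\alpha)$.*

*Proof.* Let $\hat x$ have bounded regret at $\beta$, so that $X=X(B)$ for some $B$. By Lemma 3.1, $T(\cdot|\alpha)$ is lower semi-continuous on $X$. The first claim follows from Lemma 2.1.

Let $x^*$ minimize $T(\cdot|\alpha)$. For $M<N$, equation (1) gives

$$(1-\theta)\sum_{n=1}^M\theta^{n-1}(D_n(x^N)+B)\le C_N(x^*|\alpha)-C_N(\hat x|\alpha)+B.$$

Let $N\to\infty$ along a subsequence with $x^N\to x$, and then let $M\to\infty$. By (2), $T(x|\alpha)\le T(x^*|\alpha)$. □

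**4.2 Lemma.** *If (RR) holds, every $\hat x\in X^o(\beta)$ has bounded regret at $\beta$.*

*Proof.* Suppose not. Each $D_n$ is bounded on $X$, so there are $z^i\in X$ and $N_i\to\infty$ with $D_{N_i}(z^i)\to-\infty$. Passing to a subsequence, we may assume that $z^i\to z$, that every $z^i$ lies in the neighborhood $U$ of $z$ given by (RR), and that $D_{N_1}(z^1)\le-1$.

We construct strategies $y^k$ and horizons $K_1<K_2<\cdots$ such that $D_{K_k}(y^k)\le-1$, and such that $s_{K_k}(y^k)$ is the state at time $K_k$ of some member of $U$. Start with $y^1=z^1$ and $K_1=N_1$.

Given $y^k$, property (RR) supplies $L\ge K_k$ and a neighborhood $V$ of $z$ such that $s_{K_k}(y^k)$ reaches $s_L(z')$ for all $z'\in V$. Put $h=\max_{y\in X}C_L(y|\beta)$. Choose $i$ with $z^i\in V$, $N_i>L$ and $D_{N_i}(z^i)\le-h-1$. Let $y^{k+1}$ follow $y^k$ through period $K_k$, then move to $s_L(z^i)$, and then follow $z^i$. With $K_{k+1}=N_i$,

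$$D_{K_{k+1}}(y^{k+1})=D_{N_i}(z^i)+C_L(y^{k+1}|\beta)-C_L(z^i|\beta)\le-1.$$

This completes the construction. The strategy $y$ which agrees with $y^k$ through period $K_k$, for every $k$, is feasible and satisfies $\liminf_n D_n(y)\le-1$. This contradicts $\hat x\in X^o(\beta)$. □

The next theorem decides the existence of overtaking optima at every discount factor but one, with no growth condition on the costs.

**4.3 Theorem.** *If (RR) holds, then $\Lambda^o$ is an initial interval, and*

$$\alpha^o=\sup\{\beta\in(0,1]:\ \sup_N r_N(\beta)<\infty\}.$$

*The conclusions of Theorem 4.1 hold for every $\alpha<\alpha^o$.*

*Proof.* By Lemma 4.2, $\beta\in\Lambda^o$ implies $\sup_N r_N(\beta)<\infty$. By Theorem 4.1, the latter implies $(0,\beta)\subseteq\Lambda^o$. □

**4.4 Example.** Every initial interval occurs, even under complete reachability. Let $S_j=\{0,1\}$ for odd $j$ and $S_j=\{0\}$ for even $j$, with all transitions allowed. Choosing state $1$ in period $2k-1$ means taking *loan* $k$. It costs $-a_k<0$ in that period and $ka_k$ in the next. All other costs are zero. Put $v_k=\alpha^{2k-2}a_k$, so that loan $k$ has net present cost $(k\alpha-1)v_k$.

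Let $x$ take exactly the loans $k\le1/\alpha$. Every efficient strategy eventually has the same cumulative cost as $x$, so $\alpha\in\Lambda^o$ if and only if $x\in X^o(\alpha)$. For any $y$ and large $N$, the difference $C_N(y|\alpha)-C_N(x|\alpha)$ is non-negative unless $N=2k-1$ and $y$ takes loan $k$. In that case, it is at least

$$\sum_i(i\alpha-1)v_i-v_k,$$

where the sum is over the loans taken by $y$ with $1/\alpha<i<k$. Hence, $x$ is overtaking optimal if $v_k\to0$ or if $v_k$ is constant. If $v_k$ is unbounded, then $x$ has unbounded regret, and it is not overtaking optimal by Lemma 4.2. The choices $a_k=\tau^{-2k}$, $a_k=k\tau^{-2k}$ and $a_k=k!$ therefore give $\Lambda^o=(0,\tau]$, $(0,\tau)$ and $\emptyset$.

For finite problems, (RR) cannot be weakened.

**4.5 Theorem.** *Fix dynamics with every $Y_j$ finite. Then $\Lambda^o$ is an initial interval for every choice of costs if and only if (RR) holds. If (RR) fails, there are costs for which $\Lambda^o=\{1\}$.*

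*Proof.* By Theorem 4.3, only the last claim needs proof. Suppose (RR) fails at $x$. Call a state *live* if it reaches some state of $x$, and *dead* otherwise. Successors of dead states are dead. Call a transition from a live state to a dead state an *exit*. Each strategy makes at most one exit, and the failure of (RR) means that exits occur in arbitrarily late periods.

Charge $0$ for transitions between live states, $-j!$ for an exit in period $j$, and $1$ for transitions between dead states. Compute relative totals against $x$. At $\alpha=1$, all of them are $0$ or $\infty$, so $x\in X^o(1)$. At $\alpha<1$, all of them are finite, and a strategy exiting in period $j$ has total at most $-\alpha^{j-1}j!+1/(1-\alpha)$. These bounds tend to $-\infty$, so $X^o(\alpha)=\emptyset$ by Lemma 2.1. □

## 5. Weakly Overtaking Optimality and Efficiency

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of its product with a Polish space. All Borel sets are analytic, and some analytic subsets of $(0,1]$ are not Borel. Continuous preimages of analytic sets are analytic. Every analytic subset of the Cantor space $2^{\mathbb N}$ is the projection of a $G_\delta$ subset of $2^{\mathbb N}\times2^{\mathbb N}$. For these facts, see Kechris (1995, section 14).

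**5.1 Lemma.** *The sets $\Lambda^w$ and $\Lambda^e$ are analytic.*

*Proof.* We have $x\notin X^w(\alpha)$ if and only if, for some positive integer $m$ and some $y\in X$,

$$C_N(y|\alpha)\le C_N(x|\alpha)-1/m,\qquad\forall N\ge m.$$

For fixed $m$, this condition is closed in $(\alpha,x,y)$, and projection along the compact space $X$ preserves closedness. Thus, $\{(\alpha,x):x\in X^w(\alpha)\}$ is a $G_\delta$ set, and $\Lambda^w$ is its projection. For efficiency, use the closed conditions $s_N(y)=s_N(x)$ and $C_N(y|\alpha)\le C_N(x|\alpha)-1/m$, indexed by $(N,m)$. □

To prove the converse, we encode discount factors in the strategies. Let $\Sigma=\{0,1\}^2$ and $\Omega=\Sigma^{\mathbb N}$. We call the elements of $\Omega$ *labels*, and write $p|k$ for the word formed by the first $k$ letters of $p$. If $b_i$ is the first bit of the $i$th letter of $p$, put

$$\xi(p)=\sum_{i=1}^\infty b_i2^{-i},\qquad l(p|k)=\sum_{i=1}^kb_i2^{-i},\qquad r(p|k)=l(p|k)+2^{-k}.$$

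The intervals $[l(p|k),r(p|k)]\subseteq[0,1]$ shrink to $\xi(p)$. The following coding is standard; compare Landweber (1969).

**5.2 Lemma.** *For each analytic $E\subseteq(0,1]$, there is a set $H$ of non-empty words such that*

$$E=\{\xi(p):p|k\in H\text{ for infinitely many }k\}.$$

*Proof.* The binary sequences whose value lies in $E$ form an analytic set. Hence, $E=\xi(G)$, where $G=\bigcap_m O_m$ and $\Omega=O_0\supseteq O_1\supseteq\cdots$ are open. For a word $w$, let $\nu(w)$ be the largest $m$, not exceeding the length of $w$, such that every label beginning with $w$ lies in $O_m$. Then $\nu(p|k)$ is non-decreasing in $k$, and it is unbounded exactly when $p\in G$. Let $H$ consist of the words whose last letter increases $\nu$. □

Given $H$ and $\alpha$, call $p$ *good* if $\xi(p)=\alpha$ and $p|k\in H$ for infinitely many $k$. Otherwise, call $p$ *bad*. A good label exists if and only if $\alpha\in E$.

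The next construction gives each label a subproblem which has an optimum only when the label is good. Occasional large charges prevent strategies with different labels from eventually dominating one another.

**5.3 Theorem.** *Let $E\subseteq(0,1]$ be analytic. There is a finite problem with complete reachability for which $\Lambda^w=E$. For each $1<\gamma<\infty$, there is also a finite problem with complete reachability for which $\|c_j\|\le2j\gamma^j$ and*

$$\Lambda^w\cap(1/\gamma,1]=E\cap(1/\gamma,1].$$

*Proof.* Put $g_j=\gamma^j$ for the second claim. For the first, put $g_j=j!$ and interpret $1/\gamma$ as $0$. Let $H$ be as in Lemma 5.2.

*The basic decisions.* Divide time into consecutive stages $k=1,2,\ldots$. Stage $k$ has $2+(k+1)4^k$ periods, the first of which is $n_k$. During stage $k$, the state records a word $w\in\Sigma^k$ and a status. The initial state has the empty word and the status *free*.

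In period $n_k$, the decision maker appends any letter to the current word, obtaining $w$. If the status is free, one of the following offers may also be accepted.

1. Pay $-l(w)g_{n_k}$ in period $n_k$, and $g_{n_k}$ in period $n_k+1$.
2. Pay $r(w)g_{n_k}$ in period $n_k$, and $-g_{n_k}$ in period $n_k+1$.
3. Pay $-g_{n_k}$ in period $n_k$, and pay $g_{n_i}$ in period $n_i$ of every later stage $i$ whose word belongs to $H$.

After an offer is accepted, the status is never free again. It records the type of the offer and whether a payment in period $n_k+1$ is due.

The rest of stage $k$, after its first two periods, consists of one block of $k+1$ periods for each word $w'\in\Sigma^k$. The first $k$ periods of the block cost nothing. Its last period $j$ is the *review* of $w'$, which costs $0$ if $w=w'$ and $g_j$ otherwise.

There are no other basic choices or charges. Every basic cost in period $j$ has absolute value at most $g_j$. Let $S_j$ be the finite set of states attainable by basic decisions. A strategy using only basic decisions is called *basic*.

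*The jumps.* In each period $j$, add a *jump* from every state in $S_{j-1}$ to every state in $S_j$, at cost $jg_j$. The problem is now finite and completely reachable. After the costs are made non-negative, they are at most $2jg_j$.

*Growth estimates.* Fix $\alpha\in(1/\gamma,1]$, and omit it from the notation. Put $u_j=\alpha^{j-1}g_j$ and $W_j=u_1+\cdots+u_j$. There is a $q>1$ such that $u_{j+1}\ge qu_j$ for all large $j$. Consequently, $u_j\to\infty$, and $W_j\le\Gamma u_j$ for some constant $\Gamma$.

Every basic strategy satisfies $|C_j|\le W_j$, while a strategy which jumps in period $j$ satisfies $C_j\ge ju_j-W_j$. Since $ju_j-2W_j\to\infty$, there is a period $M$, which we take to be the last of a stage, with the following property:

(∗) A strategy which jumps in a period $j>M$ has a larger value of $C_j$ than every basic strategy.

Every state is visited by a basic strategy. Hence, a strategy which jumps after period $M$ is not efficient, and so it is not weakly overtaking optimal.

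*Comparison within a label.* A strategy with finitely many jumps eventually coincides with a basic strategy, whose words spell a label $p$. Let $X_p$ be the set of strategies with finitely many jumps and label $p$. Let $x^p\in X_p$ be the basic strategy which accepts no offer. For $y\in X_p$, put

$$T_p(y)=\lim_N\,[C_N(y)-C_N(x^p)].$$

If $y$ is basic and accepts an offer in stage $k$, the review charges cancel. According to the type of the offer, $T_p(y)$ equals

$$u_{n_k}\big(\alpha-l(p|k)\big),\qquad u_{n_k}\big(r(p|k)-\alpha\big),\qquad\text{or}\qquad -u_{n_k}+\sum_{i>k,\ p|i\in H}u_{n_i}.\tag{3}$$

The cumulative cost of any member of $X_p$ eventually differs by a constant from that of a basic member. Thus, $T_p$ exists in $(-\infty,\infty]$ throughout $X_p$.

If $p$ is good, all three values in (3) are non-negative. If $p$ is bad, then $\alpha<\xi(p)$, or $\alpha>\xi(p)$, or only finitely many $p|i$ lie in $H$. The first, second or third value in (3), respectively, then tends to $-\infty$ as $k\to\infty$.

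*The case $\alpha\notin E$.* Every label is bad. Hence, for each $x\in X_p$, there is a $y\in X_p$ with $T_p(y)<T_p(x)$, and so $x\notin X^w(\alpha)$. Strategies with infinitely many jumps were excluded by (∗). Thus, $X^w(\alpha)=\emptyset$.

*The case $\alpha\in E$.* Choose a good label $p$. We first show that $T_p$ attains its minimum on $X_p$. If the last jump of $y\in X_p$ occurs after period $M$, we may replace the decisions up to that jump by basic ones leading to the same state. By (∗), this does not increase $T_p$. So it suffices to consider strategies with no jump after period $M$.

These strategies have finitely many initial segments of length $M$. After such a segment, either the status is not free and the continuation is determined by $p$, or the status is free and it is best to accept no offer, by (3). Hence, a minimizer $x^*$ exists, and $-\infty<T_p(x^*)\le0$. For each $y\in X_p$, the difference $C_N(y)-C_N(x^*)$ has a non-negative limit.

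Since $C_N(x^*)-C_N(x^p)$ is bounded, it remains to show that

$$\limsup_N\,[C_N(y)-C_N(x^p)]=\infty,\qquad\forall y\notin X_p.$$

If $y$ jumps infinitely often, this difference is at least $Nu_N-2W_N$ in every jump period $N$, and we are done. Otherwise, $y$ has a label $p'\ne p$. Changing the difference eventually by a constant, we may assume that $y$ is basic. For large $k$, we have $p'|k\ne p|k$. Let $N$ be the review period of $p|k$. In that period, $y$ pays $g_N$ and $x^p$ pays nothing. Neither pays anything in the preceding $k$ periods. Therefore, for large $k$,

$$C_N(y)-C_N(x^p)\ge u_N-2W_{N-k-1}\ge u_N\big(1-2\Gamma q^{-k-1}\big),$$

which tends to infinity with $k$. Thus, $x^*\in X^w(\alpha)$. □

The restriction to $(1/\gamma,1]$ in the second claim is natural, since the bound on the costs forces $(0,1/\gamma)\subseteq\Lambda^s\subseteq\Lambda^w$.

We turn to efficiency. Finite problems have $\Lambda^e=(0,1]$, so infinite decision sets are needed here.

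**5.4 Theorem.** *Every analytic set $E\subseteq(0,1]$ equals $\Lambda^e$ for some problem.*

*Proof.* Take $H$ as in Lemma 5.2. For $k\ge1$, let $P_k$ be the set of labels whose longest prefix in $H$ has length $k$. Let $P_0$ be the set of labels with no prefix in $H$. These sets are closed and pairwise disjoint. Their union is the set of labels with finitely many prefixes in $H$.

Let $Q=\{0\}\cup\{1/n:n\ge1\}$. States after period $0$ are pairs $(p,t)\in\Omega\times Q$. In period $1$, the decision is a label $p$, and it leads to $(p,0)$. In later periods, the decision lies in $Q$. Decision $0$ means waiting, and decision $1/n$ means accepting *contract* $n$. Waiting is always feasible. Contract $n$ can be accepted only at a state $(p,0)$, in a period $j\le n-2$, and only if

- $j=2$ and $n\not\equiv0\pmod3$, or
- $j\ge3$, $p\in P_{j-3}$ and $n\equiv0\pmod3$.

Acceptance leads to $(p,1/n)$. The system stays there until period $n$, when it returns to $(p,0)$. Waiting at $(p,0)$ leaves the state unchanged.

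The only non-zero costs are those of a contract $n$ in periods $n-1$ and $n$. For $n\equiv1,2,0\pmod 3$, respectively, these pairs of costs are

$$n!\,(-\xi(p),\,1),\qquad n!\,(\xi(p),\,-1),\qquad n!\,(0,\,-1).$$

Their present values are

$$n!\,\alpha^{n-2}(\alpha-\xi(p)),\qquad n!\,\alpha^{n-2}(\xi(p)-\alpha),\qquad -n!\,\alpha^{n-1}.$$

We check the assumptions of the model, taking $S_j=f_j(F_j)$ inductively. For $j\ge2$, the set $F_j$ is the union of $S_{j-1}\times\{0\}$ and a product of a closed set of states $(p,0)$ with a closed subset of $Q$. So it is compact. The map $f_j$ preserves $p$. The new second coordinate is the larger of $t$ and the decision, except on the open and closed set $\{t=1/j\}$, where it is $0$. So $f_j$ is continuous and $S_j$ is compact. Finally, $c_j$ vanishes outside the open and closed sets $\{t=1/j\}$ and $\{t=1/(j+1)\}$, and it is continuous on each.

If $p$ is good, every contract available with label $p$ has present value zero. All strategies arriving at $(p,0)$ at a given time then have cost zero, so the strategy which chooses $p$ and always waits is efficient.

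If $p$ is bad, contracts with arbitrarily negative present value are available with label $p$. Hence, the least cost of arriving at $(p,0)$ in period $N$ tends to $-\infty$. But any one strategy accepts at most two contracts, since the $P_k$ are disjoint. It therefore stays at $(p,0)$, with constant cumulative cost, from some period on, and it is not efficient. Thus, $\Lambda^e=E$. □

We conclude by collecting the classification.

**5.5 Theorem.** *Consider the problems of section 2, with no restriction on the growth of costs.*

*(i) The sets which occur as $\Lambda^s$, and those which occur as $\Lambda^a$, are exactly the initial intervals.*

*(ii) The sets which occur as $\Lambda^o$ are exactly the countable unions of left-closed sets. Each occurs in a finite problem.*

*(iii) The sets which occur as $\Lambda^o$ under (RR) are exactly the initial intervals. Each occurs in a finite problem with complete reachability.*

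*(iv) The sets which occur as $\Lambda^w$ are exactly the analytic subsets of $(0,1]$. Each occurs in a finite problem with complete reachability.*

*(v) The sets which occur as $\Lambda^e$ are exactly the analytic subsets of $(0,1]$. Only $(0,1]$ occurs in finite problems.*

*(vi) In every problem, $X^o(\alpha)=X^w(\alpha)$ for $\alpha<\alpha^o$, and $X^o(\alpha)=\emptyset$ for $\alpha>\alpha^o$.*
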